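# A Trichotomy for the Sample Complexity of Deep Selective State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the sample complexity of deep selective state-space models grows with the sequence length $T$. The networks have $L$ recurrent layers, bounded weight norms, arbitrary width and freely learned time scales. Their recurrent cell may be any linear recurrence whose matrices depend analytically on the input. Exactly three behaviors occur, according to the joint spectral radius $\rho$ of the cell. The sample complexity is of order $\log\log T$ if $\rho<1$, is $T^{\Theta(L)}$ if $\rho=1$, and is exponential in $T$ if $\rho>1$. In particular, no rate lies between doubly logarithmic and polynomial. Normalized diagonal gates fall in the first case. The delta rule falls in the second, and we find its sample complexity to be $T^{2L}$ up to logarithmic factors. The main upper bound writes a recurrent state as an average over randomly sampled positions. The main lower bound shows that every analytic cell with $\rho=1$ can amplify a weak signal by a power of $T$ and then store it.

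## 1 Introduction

A learned predictor is useful only if its error on the training sample reflects its error on new data. For large networks, one wants a guarantee that depends on the size of the weights and not on their number. For sequence models there is a further concern. The same weights act at every position, so a small change in them can accumulate along the input, and the required number of examples can grow with the length $T$.

Selective state-space models are built from linear recurrences whose matrices depend on the current input. Examples include Mamba (Gu and Dao, 2023), minimal gated units (Feng et al., 2024) and DeltaNet (Schlag et al., 2021; Yang et al., 2024). The length-independent bounds known for state-space models treat either time-invariant layers or a single selective layer with a stability margin. Yet these models are deep, and they learn very slow time scales in order to remember distant tokens. This leaves open which deep selective models generalize independently of the length, and what the true dependence is otherwise.

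We answer this question for all analytic cells. Our contributions are the following.

- When $\rho<1$, we prove a generalization bound of order $\sqrt{\log\log T/n}$ for $n$ examples. It holds at every depth and width, for arbitrarily slow time scales and for transition matrices that need not commute.
- We prove a matching lower bound for every such cell and every learning algorithm.
- We prove that every cell with $\rho=1$ has sample complexity $T^{\Theta(L)}$, even if its state stays bounded. With the exponential case $\rho>1$, this completes the classification.
- We compute the exponent for the delta rule. Its sample complexity is $T^{2L}$ up to logarithmic factors, the same as that of an unnormalized running sum.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 proves the upper bounds. Section 5 proves the lower bounds and states the trichotomy (Theorem 5). Section 6 computes exponents for particular cells, and Section 7 concludes.

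## 2 Related Works

### 2.1 Sequence Length in Classical Recurrent Models

The VC dimension of linear recurrent filters is logarithmic in $T$ (DasGupta and Sontag, 1996), while that of sigmoidal recurrent networks is at least linear (Koiran and Sontag, 1998). Fathollah Pour and Ashtiani (2023) show that noise restores a logarithmic upper bound. Balle and Mohri (2018) bound the Rademacher complexity of weighted automata. Chen et al. (2020) give upper bounds for recurrent networks in three regimes determined by a spectral norm. For end-to-end autoregressive learning, Hanneke et al. (2026) show that intermediate growth rates occur and rule out a dichotomy. Our setting, in contrast, has gaps between the possible rates.

### 2.2 Norm-Based Bounds for State-Space Models

Norm-based bounds with little or no dependence on $T$ are known for attention (Edelman et al., 2022; Trauger and Tewari, 2024). The closest works to ours concern state-space models. Rácz et al. (2024) prove length-independent bounds for deep stacks of stable time-invariant layers, under constraints on system norms and input sequences. Honarpisheh et al. (2025) analyze a single selective block. Their bound is length-independent when the spectral abscissa of the state matrix is negative, and it deteriorates as the abscissa approaches zero.

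These works use normalizations that differ from ours. To our knowledge, matching bounds were not known for deep selective models, for learned time scales without a stability margin, or for the delta rule.

### 2.3 Switched Systems and Proof Techniques

The joint spectral radius is due to Rota and Strang (1960), and the seminorm in Lemma 5 follows Barabanov (1988). Chitour et al. (2017) relate the finiteness of the input-output gain of a switched system to its spectral radius. Theorem 4 also perturbs the switching signal, and it gives a polynomial rate at the critical radius.

Our upper bound combines uniformization of Markov processes (Jensen, 1953), layerwise Rademacher estimates (Bartlett and Mendelson, 2002; Neyshabur et al., 2015) and vector contraction (Maurer, 2016). The passage from Rademacher complexity to uniform covers in Lemma 7 follows Srebro et al. (2010).

## 3 Problem Setup

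We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\operatorname{clip}(a)=\max\{-1,\min\{1,a\}\}$.

**Definition 1 (Cell).** A cell is a pair of maps $A:[-1,1]^p\to\mathbb R^{k\times k}$ and $B:[-1,1]^p\to\mathbb R^{k\times p}$, real analytic on a neighborhood of the cube, with $B\not\equiv0$. A *control* $\omega=(u,v)\in[-1,1]^{2p}$ defines the *base step*
$$F_\omega(h)=A(u)h+B(u)v .$$

The span of the states reachable from $0$ is invariant under every $A(u)$ and contains the range of every $B(u)$. We restrict the cell to this span, and so assume throughout that it equals $\mathbb R^k$.

Each recurrent unit has a learned rate $\lambda\in[0,1]$. Its state is
$$h_0=0,\qquad h_t=\mathbb E\big[F_{\omega_t}^{\circ N}(h_{t-1})\big],\tag{1}$$
where the *clock* $N$ is Bernoulli or Poisson with mean $\lambda$. This recurrence is deterministic. The Bernoulli clock gives the Euler step $(1-\lambda)h+\lambda F_\omega(h)$. The Poisson clock gives the zero-order-hold step, which solves $\dot h=F_\omega(h)-h$ for time $\lambda$.

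For example, let $A=1-\Delta(u)$ and $B=\Delta(u)$ with $0<\Delta\le1$. The Poisson clock gives
$$h_t=e^{-\lambda\Delta(u_t)}h_{t-1}+\big(1-e^{-\lambda\Delta(u_t)}\big)v_t .\tag{2}$$
This is one coordinate of the zero-order-hold recurrence of Gu and Dao (2023), rescaled to unit steady-state gain. The Bernoulli clock gives a minimal gated unit.

Let $\mathcal X$ be the set of nonempty sequences of at most $T$ tokens from the unit ball of $\ell_2$. A *feature* is a map $\mathcal X\to[-1,1]$. Its value at position $t$ is its value on the prefix $x_{\le t}$. Fix a norm bound $b\ge1$ and a finite set $\Phi$ of Lipschitz activations $\mathbb R^2\to[-1,1]$ that contains the multiplicative gate $\operatorname{clip}(a_1)\operatorname{clip}(a_2)$.

**Definition 2 (Networks).** Let $\mathcal F$ be a class of features.

- $\operatorname{Lin}(\mathcal F)$ consists of the finite sums $\sum_j a_jf_j$ with $f_j\in\mathcal F\cup\{1\}$ and $\sum_j|a_j|\le b$.
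- The pointwise layer $\mathcal P(\mathcal F)$ consists of all $\phi(g_1,g_2)$ with $\phi\in\Phi$ and $g_1,g_2\in\operatorname{Lin}(\mathcal F)$.
- The recurrent layer $\mathcal S(\mathcal F)$ consists of $\mathcal F$ and all features $x_{\le t}\mapsto\operatorname{clip}\langle z,h_t\rangle$ with $|z|\le1$. Here $h$ follows (1), with either clock and any rate, and each control coordinate is a feature in $\mathcal F$.

Let $\mathcal G_0$ consist of the features $x_{\le t}\mapsto\langle w,x_t\rangle$ with $|w|\le1$. The networks of depth $L$ form the class $\mathcal N_L$, where
$$\mathcal G_\ell=\mathcal S(\mathcal P(\mathcal P(\mathcal G_{\ell-1}))),\qquad \mathcal N_L=\mathcal P(\mathcal P(\mathcal G_L)).$$

Width and token dimension are unrestricted. Both kinds of layer contain their input class, so skip connections are available. Also, $\mathcal P(\mathcal F)$ contains all constants in $[-1,1]$. The letters $c,C$ denote positive constants that depend only on the cell and $\Phi$, and they may change between occurrences.

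For a distribution on $\mathcal X\times\{\pm1\}$, the risk of $f:\mathcal X\to[-1,1]$ is $R(f)=\mathbb E[1-yf(x)]/2$. The *sample complexity* $n(\varepsilon)$ is the least $n$ for which some learner, given $n$ independent examples, achieves
$$\mathbb E R(\hat f)-\inf_{f\in\mathcal N_L}R(f)\le\varepsilon$$
for every distribution. The output $\hat f$ need not belong to $\mathcal N_L$.

For independent uniform signs $\sigma_i$, the Rademacher complexity of $\mathcal F$ on $x^1,\dots,x^n$ is $\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(x^i)$. Let $\operatorname{Rad}_n(\mathcal F)$ be its supremum over the points, and put
$$K(\mathcal F)=\sup_n\sqrt n\,\operatorname{Rad}_n(\mathcal F).$$
We have $K(\mathcal G_0)=1$, so every layer of the network has $K\ge1$. By symmetrization, $\operatorname{Rad}_n(\mathcal N_L)$ bounds both the expected generalization error of every algorithm with outputs in $\mathcal N_L$ and the expected excess risk of empirical risk minimization. Hence
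$$n(\varepsilon)\le 1+K(\mathcal N_L)^2/\varepsilon^2.\tag{3}$$

**Definition 3 (Joint Spectral Radius).** A *product of length $t$* is a matrix $A(u_t)\cdots A(u_1)$. The joint spectral radius of the cell is
$$\rho=\lim_{t\to\infty}\ \max_{u_1,\dots,u_t}|A(u_t)\cdots A(u_1)|^{1/t}.$$
On the zero space we set $\rho=0$.

**Lemma 1 (see Jungers, 2009, Chapters 1–2).**

1. If $\rho<r$, there is a norm in which every $A(u)$ has operator norm at most $r$.
2. For every $t$, some product of length $t$ has norm at least $\rho^t$.
3. If $E$ is invariant under all $A(u)$, then $\rho$ is the larger of the radii on $E$ and on $\mathbb R^k/E$.
4. If $\rho\le1$ and there is no proper nonzero invariant subspace, then the products are uniformly bounded.

## 4 Generalization Guarantees via Random Clocks

We first record three estimates for $K$.

**Lemma 2.**

1. For classes of features, $K(\bigcup_{j\le J}\mathcal F_j)\le\max_jK(\mathcal F_j)+\sqrt{2\ln J}$.
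2. Let $\mathcal F$ be a bounded class. For each index $\xi$, let $f_\xi$ be a vector of $d$ functions from $\mathcal F$. Suppose that there are points $x^{ij}\in\mathcal X$ and weights $w_j\ge0$ with
$$|\psi_i(\xi)-\psi_i(\xi')|\le\sum_{j=1}^{J_i}w_j\,|f_\xi(x^{ij})-f_{\xi'}(x^{ij})|\qquad(i\le n).$$
With $n_j=\#\{i:J_i\ge j\}$, we have
$$\mathbb E\sup_\xi\sum_i\sigma_i\psi_i(\xi)\le2dK(\mathcal F)\sum_j j\,w_j\sqrt{n_j}.$$
3. If $K(\mathcal F)\ge1$, then $K(\mathcal P(\mathcal F))\le CbK(\mathcal F)$.

*Proof.* (1) By bounded differences, each variable $\sup_{f\in\mathcal F_j}n^{-1/2}\sum_i\sigma_if(x^i)$ is 1-sub-Gaussian about its mean. The expected maximum of $J$ centered 1-sub-Gaussian variables is at most $\sqrt{2\ln J}$.

(2) Maurer (2016) proves that if $|\psi_i(\xi)-\psi_i(\xi')|\le|a_i(\xi)-a_i(\xi')|$ for vector-valued maps $a_i$, then
$$\mathbb E\sup_\xi\sum_i\sigma_i\psi_i(\xi)\le\sqrt2\,\mathbb E\sup_\xi\sum_{i,l}\sigma_{il}a_{il}(\xi).$$
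By Cauchy–Schwarz, we may take $a_i(\xi)=(\pi/\sqrt6)\,(jw_jf_\xi(x^{ij}))_{j\le J_i}$. Now take the supremum separately for each $j$ and each of the $d$ coordinates. Each resulting Rademacher sum has $n_j$ terms, and $\pi/\sqrt3\le2$.

(3) Convex hulls do not change $K$. Part 1, applied to $\mathcal F$, $-\mathcal F$, $\{1\}$ and $\{-1\}$, gives $K(\operatorname{Lin}(\mathcal F))\le b(K(\mathcal F)+2)$. Apply part 2 to each activation, with $d=2$ and $J_i=1$. Then apply part 1 to the union over $\Phi$. ∎

Applying part 2 directly to a recurrent unit would cost a power of $T$. We avoid this by sampling positions from a law that does not depend on the weights of the network.

**Theorem 1.** If $\rho<1$ and $T\ge16$, then for every $n$,
$$\operatorname{Rad}_n(\mathcal N_L)\le(Cb^2)^{L+1}\sqrt{\frac{\ln\ln T}{n}} .$$

*Proof.* Let $\mathcal F$ be a class of features containing the constants in $[-1,1]$. We show that
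$$K(\mathcal S(\mathcal F))\le CK(\mathcal F)+C\sqrt{\ln\ln T}.\tag{4}$$
The theorem then follows by induction from Lemma 2(3).

*Splitting the rates.* Put $m=\lceil\log_2T\rceil$. Cover $[0,1]$ by the dyadic intervals $[2^{-i-1},2^{-i}]$, $0\le i<m$, and the bottom interval $[0,2^{-m}]$. Fix a clock and one interval, with right endpoint $\lambda_0$. Write $\lambda=\theta\lambda_0$ and
$$F_{\omega,\theta}(h)=(1-\theta)h+\theta F_\omega(h).$$

Regard affine maps as matrices acting on $(h,1)$. The step (1) is then $I+\lambda(F_\omega-I)$ or $\exp(\lambda(F_\omega-I))$. Since $\lambda(F_\omega-I)=\lambda_0(F_{\omega,\theta}-I)$, this step equals $\mathbb E F_{\omega,\theta}^{\circ N}$ for a clock $N$ of mean $\lambda_0$.

*Sampling positions.* For an input of length $t$, draw independent clocks $N_1,\dots,N_t$ of mean $\lambda_0$. List the positions in decreasing order, repeating position $s$ exactly $N_s$ times. This gives $s_1\ge\dots\ge s_J$. Put
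$$H=F_{\omega_{s_1},\theta}\circ\dots\circ F_{\omega_{s_J},\theta}(0),$$
with $H=0$ if $J=0$. The maps are affine and the clocks are independent, so $h_t=\mathbb EH$. For our fixed clock, the law of the positions depends only on $\lambda_0$ and $t$.

*Coupling two units.* By Lemma 1(1), choose a norm with $\|A(u)\|\le r<1$ for all $u$. The ball of radius $\max_{u,v}\|B(u)v\|/(1-r)$ is invariant under every $F_{\omega,\theta}$. On this ball, the step is $C$-Lipschitz in $(\omega,\theta)$. In $h$, it is Lipschitz with constant
$$1-\theta(1-r)\le r_*,$$
where $r_*=(1+r)/2$ on a dyadic interval and $r_*=1$ on the bottom interval.

Let $\tilde\omega_s=(\omega_s,\theta,z)$. Each of its $2p+1+k$ coordinates is a feature in $\mathcal F$ evaluated at $x_{\le s}$. Running two units on the same sampled positions and telescoping gives
$$|\langle z,H\rangle-\langle z',H'\rangle|\le C\sum_{j=1}^Jr_*^{\,j-1}\,|\tilde\omega_{s_j}-\tilde\omega'_{s_j}|.\tag{5}$$

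*Bounding the complexity.* Fix $n$ inputs and sample positions for each. Remove the clip by the scalar contraction inequality. Move the expectation over positions outside the supremum by Jensen's inequality. By (5) and Lemma 2(2), the expected supremum of the Rademacher sum over our units is at most
$$CK(\mathcal F)\sum_{j\ge1}j\,r_*^{\,j-1}\,\mathbb E\sqrt{n_j}.$$
On a dyadic interval, $r_*<1$ and $n_j\le n$, so the series is at most $C\sqrt n$. On the bottom interval, both clocks satisfy
$$\Pr(J\ge j)\le(\lambda_0T)^j/j!\le1/j!.$$
Hence $\mathbb E\sqrt{n_j}\le\sqrt{n/j!}$, and the series is again at most $C\sqrt n$.

Thus $\mathcal S(\mathcal F)$ is a union of $2m+3$ classes, including $\mathcal F$ itself, each with complexity at most $CK(\mathcal F)$. Lemma 2(1) gives (4). ∎

**Remark 1.** The condition $\rho<1$ concerns the base step only. The actual transitions in (1) may be arbitrarily close to the identity, so a unit can remember the whole input. The proof needs only that $A$ and $B$ are Lipschitz.

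**Theorem 2.** Let $T\ge2$ and $L\ge1$. If $\rho\le1$, then $K(\mathcal N_L)\le(bT)^{CL}$. For every cell, $K(\mathcal N_L)\le b^{CL}e^{CLT}$.

*Proof.* Suppose that $\rho\le1$. Put the matrices in a common block triangular form with irreducible diagonal blocks. By Lemma 1(3) and (4), the products within each diagonal block are bounded. Each term in the expansion of a full product has at most $k-1$ off-diagonal factors. A product of length $J$ therefore has norm at most $C(1+J)^{k-1}$. For a general cell, it has norm at most $C^J$.

A product of at most $T$ transition matrices of (1) is an average of products of random length $J$, where $J$ is binomial or Poisson with mean at most $T$. Its norm is thus at most $M_T$, where $M_T=CT^{k-1}$ if $\rho\le1$ and $M_T=e^{CT}$ in general.

The coefficients of (1) are Lipschitz in $(\omega,\lambda)$. Unrolling the recurrence for two units with the same clock gives
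$$|h_t|\le CTM_T,\qquad |h_t-h_t'|\le CT^2M_T^2\Big(\max_s|\omega_s-\omega_s'|+|\lambda-\lambda'|\Big).\tag{6}$$
Apply Lemma 2(2) with all positions, treating $\lambda$ and $z$ as constant features, and then apply Lemma 2(1). This gives $K(\mathcal S(\mathcal F))\le CT^4M_T^2K(\mathcal F)$ whenever $\mathcal F$ contains the constants. Induction on the depth finishes the proof. ∎

## 5 Lower Bounds via Time Scales and Amplification

### 5.1 From Rademacher Complexity to Excess Risk

The following standard testing argument reduces each lower bound to a construction.

**Lemma 3.** Suppose that $\mathcal N_L$ has Rademacher complexity at least $\gamma$ on $m$ distinct points. Then $n(\varepsilon)\ge\gamma^4m/(144\varepsilon^2)$ for all $\varepsilon<\gamma/8$.

*Proof.* Draw $\sigma\in\{\pm1\}^m$ uniformly. Let $x$ be uniform on the points, and let $\mathbb E[y\mid x^i]=\alpha\sigma_i$ with $\alpha\le1/2$. The best risk in $\mathcal N_L$ is on average at most $(1-\alpha\gamma)/2$.

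The two sample laws obtained by flipping $\sigma_i$ have relative entropy
$$\frac nm\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{4\alpha^2n}{m}.$$
By Pinsker's inequality, every learner has $\mathbb E[\sigma_i\hat f(x^i)]\le\alpha\sqrt{2n/m}$. Take $\alpha=\min\{1/2,\gamma\sqrt{m/(8n)}\}$. The expected excess risk is then at least
$$\alpha\gamma/4\ge\min\{\gamma/8,\ \gamma^2\sqrt{m/n}/12\}.\qquad∎$$

### 5.2 Lower Bound for Stable Cells

**Theorem 3.** Suppose that $\rho<1$, $L\ge1$ and $T\ge C$. Then $\mathcal N_L$ has Rademacher complexity at least $c$ on a set of at least $c\lfloor b\rfloor^{2L}\ln\ln T$ points. Either clock alone suffices.

*Proof.* Choose $u_0,v_0$ with $B(u_0)v_0\ne0$. Put
$$h_*=(I-A(u_0))^{-1}B(u_0)v_0\ne0,\qquad \bar A=\mathbb EA(u_0)^N.$$
Use the control $(u_0,a_jv_0)$ at lag $j\ge0$ from the end of the input. Set $a_j=0$ for lags beyond the start of the input. The final state is
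$$h=\sum_{j\ge0}a_j\bar A^j(I-\bar A)h_*.$$
In a norm with $\|A(u_0)\|\le r<1$, both clocks give $\|\bar A\|\le e^{-\lambda(1-r)}$ and $\|I-\bar A\|\le2\lambda$. For $\lambda>0$, we also have $\sum_{j\ge0}\bar A^j(I-\bar A)=I$.

Fix a large integer $Q$. Put $\tau_0=0$, and for $i\ge1$ put $\tau_i=Q^{2i}$ and $\lambda_i=Q^{1-2i}$. Suppose that $a_j=s\in\{\pm1\}$ for $\tau_{i-1}\le j<\tau_i$. At rate $\lambda_i$, summing over the other lags gives
$$\|h-sh_*\|\le2\Big(\frac2Q+\frac{4e^{-(1-r)Q}}{1-r}\Big)\|h_*\|.$$
Choose $Q$ so that this implies $|h-sh_*|\le|h_*|/2$. With $z=h_*/|h_*|$, we obtain
$$s\cdot\operatorname{clip}\langle z,h\rangle\ge\gamma:=\min\{1,|h_*|/2\}.$$

Let $m$ be the largest integer with $\tau_{2^m}\le T$, so that $m\ge c\ln\ln T$. Enumerate $\{\pm1\}^m$ as $s^1,\dots,s^{2^m}$. The $\mu$-th input has length $\tau_{2^m}$ and has $a_j=s^i_\mu$ on the $i$-th interval of lags. Its token at lag $j$ is $a_je$, for a fixed unit vector $e$. The unit with rate $\lambda_i$ then realizes the pattern $s^i$ on these $m$ inputs with margin $\gamma$.

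Repeat the construction with $\lfloor b\rfloor^{2L}$ orthonormal vectors $e$, giving each its own unit and rate. On each input, all units but one output zero. The $2L$ pointwise layers after the first recurrent layer add these outputs in a tree of fan-in $\lfloor b\rfloor$, and no clipping occurs. The sum realizes every sign pattern on all the inputs with margin $\gamma$. ∎

**Remark 2.** If the rates are restricted to $[\lambda_{\min},1]$, the same proofs replace $T$ in Theorems 1 and 3 by $\min\{T,1/\lambda_{\min}\}$, provided this quantity is large enough.

### 5.3 Cascades of Amplifiers

For the remaining lower bounds we use only base steps, that is, the Bernoulli clock with $\lambda=1$.

**Definition 4 (Amplifier).** Let $\Gamma\ge1$ and $0<\gamma\le1$. A cell is a *$(\tau,\Gamma,\gamma)$-amplifier* if there is a $k\times k$ matrix $P$, with rows of norm at most one, for which the following holds. For every $g\in(0,1]$, there are control sequences $\omega^0,\omega^1$ of length $2\tau$, with states $h^0,h^1$, such that:

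1. $\|\omega_t^1-\omega_t^0\|_\infty\le g$ for $t\le\tau$, and $\omega_t^1=\omega_t^0$ for $t>\tau$.
2. For $\tau\le t\le2\tau$, both $Ph_t^0$ and $Ph_t^1$ lie in $[-1,1]^k$, and
$$\|P(h_t^1-h_t^0)\|_\infty\ge\min\{\gamma,\Gamma g\}.$$

The first $\tau$ steps enlarge a difference. The next $\tau$ steps keep it available to the following layer.

**Lemma 4.** Let $b\ge b_0:=4p(k+1)$ and $T\ge L\tau$. If the cell is a $(\tau,\Gamma,\gamma)$-amplifier, then $\mathcal N_L$ has Rademacher complexity at least $\gamma/4$ on $m=\lfloor\Gamma^{2L}\rfloor$ distinct points. For $L=1$, condition 2 is needed only at $t=\tau$.

*Proof.* Input $i$ has length $L\tau$. Its token at time $t$ is $e_i/2+\iota_t$. The vectors $e_1,\dots,e_m$ are orthonormal. The *instruction* $\iota_t$ is orthogonal to them and is the same for all inputs.

Given $s\in\{0,1\}^m$, take $w=m^{-1/2}\sum_is_ie_i$. On input $i$, the feature $\langle w,x_t\rangle$ equals $s_ig_0$, where $g_0=1/(2\sqrt m)$. Put $g_\ell=\min\{\gamma,\Gamma g_{\ell-1}\}$. Since $\Gamma\ge1$, we have $g_L\ge\gamma/2$.

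Divide time into $L$ windows of length $\tau$. Suppose inductively that, at each time $t$ in window $\ell$, layer $\ell-1$ supplies a vector $o_t\in[-1,1]^k$ such that
$$o_t=o_t^{s_i}\text{ on input }i,\qquad\|o_t^1-o_t^0\|_\infty\ge g_{\ell-1},$$
where $o_t^0,o_t^1$ do not depend on $i$ or $s$. For $\ell=1$, use the feature above, padded with zeros.

Take the controls of Definition 4 for $g=g_{\ell-1}$, shifted to start in window $\ell$. At a time $t$ in that window, choose a coordinate $j$ in which $o_t^0$ and $o_t^1$ differ by at least $g_{\ell-1}$. Let $D_t$ be the $2p\times k$ matrix whose $j$-th column is
$$\frac{\omega_t^1-\omega_t^0}{o^1_{t,j}-o^0_{t,j}}$$
and whose other columns vanish. Put $a_t=(\omega_t^0-D_to_t^0)/2$. All entries of $D_t$ and $a_t$ lie in $[-1,1]$, and
$$2a_t+D_to_t=\omega_t^{s_i}.\tag{7}$$
In window $\ell+1$, if there is one, take $D_t=0$ and $a_t=\omega_t^0/2$. At all other times take both to be zero.

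Drive layer $\ell$ by $2a_t+D_to_t$. Its state is zero until window $\ell$ begins, and it then follows the amplifier. Its readouts $Ph_t$ satisfy the induction hypothesis for the next window.

It remains to implement (7). Store the entries of $a_t/b_0$ and $D_t/b_0$ in $\iota_t$, using separate coordinates for each layer. At most two layers have nonzero instructions at any time. Thus $\iota_t$ has at most $b_0$ nonzero entries, and $|\iota_t|\le b_0^{-1/2}\le1/2$. Skip connections make these coordinates available at every depth. One pointwise layer rescales them and forms the products in (7). A second adds the terms, with total weight $k+2\le b$.

At time $L\tau$, some readout of layer $L$ takes one of two fixed values according to $s_i$, and these values differ by at least $\gamma/2$. Varying $s$ gives Rademacher complexity at least $\gamma/4$. ∎

### 5.4 Every Critical Cell Is an Amplifier

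We need two facts about a cell with $\rho=1$. Some quotient of its state can store any vector. Also, a small change of the controls permits writing in any direction.

**Lemma 5.** If $\rho=1$, there are a nonzero quotient of the cell by an invariant subspace and a constant $M\ge1$ with the following properties. All products on the quotient have norm at most $M$. For every vector $h$ in the quotient and every $\tau$, there are $u_1,\dots,u_\tau$ with
$$|A(u_t)\cdots A(u_1)h|\ge|h|/M\qquad(t\le\tau).$$

*Proof.* Choose an invariant subspace of maximal dimension whose quotient $V$ has radius one. Every quotient of $V$ by a nonzero invariant subspace has radius less than one. By Lemma 1(3), every nonzero invariant subspace of $V$ therefore has radius one.

Let $E$ be a minimal nonzero invariant subspace of $V$. Products are bounded on $E$ by Lemma 1(4), and they decay exponentially on $V/E$. In the corresponding block triangular form, the off-diagonal block of a product is bounded by a geometric series. Hence all products on $V$ have norm at most some $M_0\ge1$.

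Define the seminorm
$$\nu(h)=\limsup_{t\to\infty}\ \max_{u_1,\dots,u_t}|A(u_t)\cdots A(u_1)h|.$$
Its kernel is invariant, because $\nu(A(u)h)\le\nu(h)$. Products tend to zero uniformly on a basis of the kernel, so the kernel has radius less than one by Lemma 1(2). It must therefore be zero, and $\nu(h)\ge c|h|$.

Choose a product $\Pi$ of length at least $\tau$ with $|\Pi h|\ge c|h|/2$. Each initial segment of $\Pi$ maps $h$ to a vector of norm at least $c|h|/(2M_0)$. ∎

**Lemma 6.** For every cell, the states reachable in exactly $k$ steps span $\mathbb R^k$. Moreover, there is an integer $q\ge1$ with the following property. For all $z\in\mathbb R^k$, $\mathbf u\in[-1,1]^{pk}$ and $\delta\in(0,1]$, some $\mathbf u'\in[-1,1]^{pk}$ satisfies $\|\mathbf u'-\mathbf u\|_\infty\le\delta$ and
$$\sum_{j=1}^k\big\|B(u_j')^\top A(u_{j+1}')^\top\cdots A(u_k')^\top z\big\|_1\ge c\,\delta^q|z|.$$

*Proof.* Let $V_j$ be the span of the states reachable in $j$ steps. Then $V_j\subseteq V_{j+1}=V_1+\sum_uA(u)V_j$. These spaces are nonzero and grow strictly until they stabilize, so $V_k=\mathbb R^k$.

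We may assume that $|z|=1$. Put
$$\Psi(z,\mathbf u)=\sum_{j=1}^k\big|B(u_j)^\top A(u_{j+1})^\top\cdots A(u_k)^\top z\big|^2.$$
Since $z$ is not orthogonal to $V_k$, the analytic function $\Psi(z,\cdot)$ is not identically zero. At every $\mathbf u$, one of its Taylor coefficients is therefore nonzero. These coefficients are continuous in $(z,\mathbf u)$. By compactness, there is a single $q\ge1$ such that some coefficient of order at most $q$ always has magnitude at least $c$.

The domain contains a cube of side $\delta$ with a vertex at $\mathbf u$. Rescale it to the unit cube. Equivalence of norms on polynomials of degree at most $q$ shows that the Taylor polynomial has magnitude at least $c\delta^q$ somewhere on this cube. The remainder is at most $C\delta^{q+1}$.

Thus $\Psi(z,\mathbf u')\ge c\delta^q$ at some point of the cube when $\delta$ is small. Decreasing $c$ covers all $\delta\le1$. The sum in the statement is at least $\sqrt{\Psi(z,\mathbf u')}$, which proves the claim. ∎

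**Theorem 4.** If $\rho=1$, there are $a,\gamma>0$ such that the cell is a $(\tau,c\tau^a,\gamma)$-amplifier for all sufficiently large $\tau$.

*Proof.* Work in the quotient of Lemma 5, identified with an orthogonal complement. It is again an analytic cell whose reachable states span the space. We write $k$ for its dimension and take $q$ from Lemma 6. Put
$$m=\lfloor\tau/k\rfloor-1,\qquad\delta=m^{-1/(q+1)}.$$
By Lemma 1(2), there are $u_1,\dots,u_{mk}$, with product $\Pi$, and a unit vector $z$ such that $|\Pi^\top z|\ge1$.

We perturb this sequence one block of $k$ steps at a time, starting with the last block. Write
$$z_t=A(u_{t+1}')^\top\cdots A(u_{mk}')^\top z.$$
When we reach block $i$, the vector $z_{ik}$ is already determined. Lemma 6 lets us change the block by at most $\delta$ so that
$$\sum_{t=(i-1)k+1}^{ik}\|B(u_t')^\top z_t\|_1\ge c\delta^q|z_{ik}|.\tag{8}$$
Let $\Pi'$ be the perturbed product, so that $z_0=\Pi'^\top z$.

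Given $g\in(0,1]$, we now find two control sequences at uniform distance at most $g$ whose final states have norm at most $C$ and differ by at least
$$c\min\{1,g/\delta\}.\tag{9}$$

*Case 1: $|z_0|\ge1/2$.* Here the perturbed cell retains its memory, so the writes add up. Bounded products give $|z_t|\ge1/(2M)$ for every $t$. Let $v_t$ be the sign vector of $B(u_t')^\top z_t$. By (8), the final state $h$ under $(u',v)$ satisfies
$$|h|\ge\langle z,h\rangle=\sum_t\|B(u_t')^\top z_t\|_1\ge cm\delta^q=c/\delta.$$
Compare $(u',0)$ with $(u',\eta v)$, where $\eta=\min\{g,1/|h|\}$. Their final states are $0$ and $\eta h$, which gives (9).

*Case 2: $|z_0|<1/2$.* Here the perturbation has changed the memory substantially, since $|\Pi-\Pi'|\ge1/2$. Fix a basis of states reachable in $k$ steps. One of them, $h^\circ$, satisfies $|(\Pi-\Pi')h^\circ|\ge c$.

Reach $h^\circ$ first, and set $v=0$ afterwards. Divide the line segment from $u$ to $u'$ into $\lceil\delta/g\rceil$ equal parts. By the triangle inequality, two consecutive division points give final states at distance at least $c/\lceil\delta/g\rceil$. Both states have norm at most $M|h^\circ|$. This again gives (9).

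In either case, pad the sequences at the start with $v=0$ to obtain length $\tau$. Append $\tau$ common steps with $v=0$, chosen by Lemma 5 for the difference of the two states. Throughout these steps, both states remain bounded by $C$ and their difference remains at least $c\min\{1,g/\delta\}$.

Take $P$ to be a small constant multiple of the projection onto the quotient. Since $1/\delta\ge c\tau^{1/(q+1)}$, the theorem holds with $a=1/(q+1)$. ∎

### 5.5 The Trichotomy

**Theorem 5.** Fix a cell and $\Phi$. There are $c,C,\varepsilon_0,T_0>0$ such that the following hold for all $L\ge1$, $b\ge4p(k+1)$, $\varepsilon\le\varepsilon_0$ and $T\ge T_0$.

1. If $\rho<1$, then
$$c\,b^{L}\ln\ln T\ \le\ \varepsilon^2n(\varepsilon)\ \le\ b^{CL}\ln\ln T.$$
2. If $\rho=1$ and $T\ge L^2$, then
$$c\,T^{cL}\ \le\ \varepsilon^2n(\varepsilon)\ \le\ (bT)^{CL}.$$
3. If $\rho>1$, then
$$c\,e^{cT}\ \le\ \varepsilon^2n(\varepsilon)\ \le\ b^{CL}e^{CLT}.$$

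*Proof.* The upper bounds follow from (3) and Theorems 1 and 2. Each lower bound uses Lemma 3.

For part 1, apply Theorem 3 and $\lfloor b\rfloor^2\ge b$.

For part 2, take $\tau=\lfloor T/L\rfloor\ge\sqrt T/2$. Theorem 4 gives $\Gamma\ge T^{a/3}$ for large $T$, and Lemma 4 applies.

For part 3, Lemmas 1(2) and 6 give a product $\Pi$ of length $T-k$ and a state $h^\circ$, reachable in $k$ steps, with $|\Pi h^\circ|\ge c\rho^T$. The state $\Pi h^\circ$ is reachable in $T$ steps. Scale the controls $v$ as in Case 1 of Theorem 4. This verifies Definition 4 at time $\tau=T$, with $P=I$, $\Gamma=c\rho^T$ and $\gamma=1/\sqrt k$. Apply Lemma 4 with one layer, and use $\mathcal N_1\subseteq\mathcal N_L$. ∎

## 6 Application: Separating Gated and Delta-Rule Networks

The normalized gate (2) has $\rho=1-\min_u\Delta(u)<1$. Its sample complexity is therefore $\Theta(\varepsilon^{-2}\log\log T)$ at every fixed depth. We compare it with three cells that have $\rho=1$. In this section, constants may also depend on $L$ and $b$.

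- The **running sum** is $F_\omega(h)=h+v$. It is the state update of linear attention (Katharopoulos et al., 2020), without normalization.
- The **delta rule** is
$$F_\omega(h)=h+\beta(u)\big(v-\langle\kappa(u),h\rangle\big)\kappa(u).$$
Here $v$ is scalar, the key $\kappa$ is a nonconstant analytic unit vector, and the step size $\beta\in(0,1]$ is analytic. The key and step size use separate coordinates of $u$.
- The **closing gate** of even order $q\ge2$ is $F_\omega(h)=h+u^q(v-h)$, with scalar $h,u,v$.

We first sharpen Theorem 2.

**Lemma 7.** Let $\rho\le1$, $T\ge2$ and $1\le\Gamma\le T^C$. Suppose that, for each fixed clock and rate,
$$|h_t-h_t'|\le\Gamma\max_s\|\omega_s-\omega_s'\|_\infty\qquad(t\le T).$$
Then $\operatorname{Rad}_n(\mathcal N_L)\le C\,\Gamma^L\ln^{2L}(nT)/\sqrt n$.

*Proof.* Put $K_n(\mathcal F)=\max_{m\le n}\sqrt m\operatorname{Rad}_m(\mathcal F)$. The proof of Lemma 2(3) also applies to $K_n$.

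A sample of $n$ inputs has at most $nT$ prefixes. If $\mathcal F$ shatters $d$ of them with margin $\eta$, then $\operatorname{Rad}_d(\mathcal F)\ge\eta$. Hence $d\le K_{nT}(\mathcal F)^2/\eta^2$.

Alon et al. (1997) prove the following, with absolute constants. A $[-1,1]$-valued class on $m$ points, with fat-shattering dimension $d$ at margin $c\eta$, has a uniform $\eta$-cover of logarithmic size at most $C(d+1)\ln^2(2m/\eta)$.

Cover each control coordinate on the prefixes at scale $c\eta/\Gamma$. By (6), it suffices to cover $\lambda$ and $z$ at scale $\eta/T^C$. For $1/n\le\eta\le1$, we obtain an $\eta$-cover of $\mathcal S(\mathcal F)$ on the sample of logarithmic size at most
$$C\,\Gamma^2K_{nT}(\mathcal F)^2\,\eta^{-2}\ln^2(nT).$$
Dudley's entropy integral gives $K_n(\mathcal S(\mathcal F))\le C\Gamma\ln^2(nT)K_{nT}(\mathcal F)$. Iterate this over the $L$ layers. ∎

**Theorem 6.** Fix $L\ge1$ and $b\ge4p(k+1)$. Put $a=1$ for the running sum and the delta rule, and $a=1/q$ for the closing gate. For all sufficiently large $T$ and small $\varepsilon$,
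$$c\,\frac{T^{2aL}}{\varepsilon^2}\ \le\ n(\varepsilon)\ \le\ C\,\frac{T^{2aL}}{\varepsilon^2}\ln^{4L}(T/\varepsilon).$$

*Proof.* By Lemmas 3, 4 and 7, it suffices to prove two things for each cell. It satisfies the hypothesis of Lemma 7 with $\Gamma=CT^a$, and it is a $(\tau,c\tau^a,c)$-amplifier for large $\tau$.

*Running sum.* The Lipschitz constant is at most $T$. For amplification, compare $v=0$ with $v=\min\{g,1/\tau\}$ for $\tau$ steps, and then use $v=0$.

*Delta rule, upper bound.* The step (1) is again a delta step, with step size $\bar\beta=\lambda\beta$ or $1-e^{-\lambda\beta}$. Since $\beta$ is bounded away from zero, $|\nabla_u\bar\beta|\le C\bar\beta$.

Consider an input of length $t\le T$, and fix a unit vector $z_t$. Define
$$z_{s-1}=(I-\bar\beta_s\kappa_s\kappa_s^\top)z_s,\qquad \xi_s=\langle\kappa_s,h_{s-1}\rangle,\qquad\zeta_s=\langle\kappa_s,z_s\rangle.$$
Convexity of the square gives $|h_s|^2\le|h_{s-1}|^2+1-\bar\beta_s\xi_s^2$. Also, $|z_{s-1}|^2\le|z_s|^2-\bar\beta_s\zeta_s^2$. Summing and applying Cauchy–Schwarz yields
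$$|h_s|\le\sqrt T,\qquad|z_s|\le1,\qquad\sum_s\bar\beta_s|\xi_s|\le T,\qquad\sum_s\bar\beta_s|\zeta_s|\le\sqrt T.$$
The differential of $\langle z_t,h_t\rangle$ with respect to the controls is
$$\sum_s\Big[\big(\zeta_s\,d\bar\beta_s+\bar\beta_s\langle z_s,d\kappa_s\rangle\big)(v_s-\xi_s)+\bar\beta_s\zeta_s\big(dv_s-\langle d\kappa_s,h_{s-1}\rangle\big)\Big].$$
The preceding estimates bound its magnitude by $CT\max_s\|d\omega_s\|_\infty$.

*Delta rule, amplification.* Fix $\beta$. Choose an interior control at which $\kappa$ has a nonzero derivative, and call its key $\kappa_0$. Within distance $g$ there is a control whose key $\kappa_1$ makes an acute angle $\varphi$ with $\kappa_0$, where
$$\sin\varphi=c\min\{g,1/\tau\}\le1/\tau.$$
For $\tau$ steps, let $\omega^1$ alternate the key–value pairs $(\kappa_0,-1)$ and $(\kappa_1,1)$, starting with the first. Let $\omega^0$ use the same values with key $\kappa_0$ throughout. Afterwards, both use $(\kappa_0,0)$. Let $P$ project onto $\kappa_0^\perp$. Then $Ph_t^0=0$ for all $t$, and $Ph_t^1$ is constant for $t\ge\tau$.

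Along $\omega^1$, put $y_0=1+\langle\kappa_0,h\rangle$ and $y_1=1-\langle\kappa_1,h\rangle$. Both start at one. A step with key $\kappa_i$ acts by
$$(y_i,\ y_{1-i})\mapsto\big((1-\beta)y_i,\ y_{1-i}+\beta y_i\cos\varphi\big).$$
Both quantities remain nonnegative, and after $t$ steps their sum lies in $[2\cos^t\varphi,2]$. Since $\cos^\tau\varphi\ge1/2$, we have $\beta\le y_1\le2$ just before each step with key $\kappa_1$. Each such step adds $\beta y_1P\kappa_1$ to $Ph$. Therefore
$$\tfrac13\beta^2\tau\sin\varphi\ \le\ |Ph_\tau^1|\ \le\ \tau\sin\varphi\ \le\ 1,$$
which is the required amplification.

*Closing gate.* The effective gate $\bar\beta$ is $\lambda u^q$ or $1-e^{-\lambda u^q}$. In both cases, $|\partial_u\bar\beta|\le2q\bar\beta^{1-1/q}$. Put $w_s=\prod_{s<j\le t}(1-\bar\beta_j)$, so that $\sum_s\bar\beta_sw_s\le1$. The states lie in $[-1,1]$. By Hölder's inequality, the sum of the absolute derivatives of $h_t$ with respect to the controls is at most
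$$1+4q\sum_s\bar\beta_s^{1-1/q}w_s\le1+4qT^{1/q}.$$

For amplification, use a constant $u$ and $v=1$ for $\tau$ steps. As $u$ goes from $0$ to $\tau^{-1/q}$, the final state goes from $0$ to at least $1/2$. Subdividing this interval gives two values of $u$ within distance $g$ whose states differ by at least $\frac14\min\{1,\tau^{1/q}g\}$. The control $u=0$ then preserves both states. ∎

**Remark 3.** Analyticity cannot be replaced by smoothness in Theorem 5. Consider the gate $e^{-1/u^2}$ in place of $u^q$. It equals $1/\tau$ at $u=(\ln\tau)^{-1/2}$, so the last argument gives amplification by $c\sqrt{\ln\tau}$. Splitting according to whether $e^{-1/u^2}\ge T^{-2}$ gives
$$|\partial_u\bar\beta|\le C\big(\bar\beta\ln^{3/2}T+1/T\big),$$
so the Lipschitz constant is at most $C\ln^{3/2}T$. Lemmas 3, 4 and 7 do not use analyticity. For fixed small $\varepsilon$, they place the sample complexity between $c\ln^LT$ and $C\ln^{7L}T$.

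## 7 Conclusions and Future Remarks

For deep selective state-space models with analytic cells, the joint spectral radius decides whether the width-independent sample complexity is doubly logarithmic, polynomial or exponential in the length. Arbitrarily long memory costs only $\log\log T$ when one rate slows both writing and forgetting. A cell that can retain a state indefinitely at full rate costs a power of $T$ in each layer. Several questions remain.

- *Finite Width.* Our lower bounds let the token dimension grow. With a fixed number of weights and $\rho\le1$, estimate (6) and a parameter cover give a logarithmic upper bound. We have not determined the transition between these regimes.
- *Critical Exponents.* Theorem 6 shows that the exponent at $\rho=1$ depends on the cell. We do not have a formula for it in general.
- *Growing Cells.* Our constants depend on the cell, including its state dimension. It would be useful to find their sharp dependence on the key dimension of the delta rule, and to include layers that normalize across channels.
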